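# Peer Selection under $q$-Cost: Distortion Below 3 in Every Metric Space for $q>k/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

In metric peer selection, $n$ agents rank one another by distance and elect $k$ of themselves. Under utilitarian $q$-cost, each agent pays her distance to the $q$th closest committee member, and the goal is to minimize the total. For $q>k/2$, the best known distortion of a deterministic rule is $3$, inherited from general elections. Cembrano and Shahkarami conjectured that this can be improved when the agents lie on a line.

We prove the conjecture and extend it to every metric space. For $q>k/2$, we give a deterministic polynomial-time rule with distortion at most
$$1+\frac{2n}{2n-q+1}.$$
When $q=k$ and $n\ge 2k$, this is optimal up to an additive $O(1/n)$, and exactly optimal for even $n$ and odd $k\ge3$. For $q>k/2$, we obtain distortion $7/3$ whenever $q\le n/2+1$, or $q=k$, or the metric is a line, and $8/3$ in all remaining cases. In general metrics, the constant $7/3$ is best possible in each of the first two families. On the line, no constant below $1+\sqrt{3/2}\approx2.22$ holds for all committee sizes. Finally, for $k/3<q\le k/2$, the optimal deterministic distortion is $\Theta(n/k)$, compared with $\Theta(n)$ in general elections.

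## 1 Introduction

A voting rule sees how voters order the candidates, but not how strongly they feel about them. *Distortion* measures the resulting loss: it is the worst-case ratio between the social cost of the outcome and the least possible social cost [Procaccia and Rosenschein, 2006]. In the metric version, costs are distances in an unknown metric space, and the best deterministic single-winner rules have distortion $3$ [Anshelevich et al., 2018; Gkatzelis et al., 2020].

For committees of size $k$, Caragiannis et al. [2022] introduced the *$q$-cost*, under which a voter pays her distance to the $q$th closest member. This models a voter who needs $q$ members to share her views. They showed that the optimal utilitarian distortion is unbounded for $q\le k/3$, linear in the number of voters for $k/3<q\le k/2$, and $3$ for $q>k/2$. The last range covers every committee that decides by majority, supermajority, or unanimity.

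Many committees are elected by a group from among its own members. Cembrano and Shahkarami [2025] studied this *peer selection* setting on the line. For utilitarian $q$-cost with $q>k/2$, they proved lower bounds of at most $2$ and solved the case $q=k=2$. For larger committees, the upper bound remained $3$. They singled out this gap and conjectured that better rules exist. They also asked what can be achieved beyond the line.

The difficulty is that a good committee must be both central and tightly clustered. Rankings help to locate central agents, but they do not directly compare the diameters of two distant groups. We give a rule that needs no such comparison and is optimal in general metric spaces for $q=k\le n/2$, up to rounding.

### 1.1 Our Contributions and Techniques

All rules in this paper are deterministic, and all rules we construct run in polynomial time. Table 1 summarizes the results.

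| Range | Metric | Previous upper bound | New bounds (lower; upper) |
|---|---|---|---|
| $q=k\ge3$ odd, $n\ge2k$ even | general | $3$ | exactly $1+\frac{2n}{2n-k+1}$ [T. 1, 2] |
| $q>k/2$, $q\le n/2+1$ | general | $3$ | $7/3$; $7/3$ [T. 1, 2] |
| $q=k$ | general | $3$ | $7/3$; $7/3$ [T. 1–3] |
| $q>k/2$ | general | $3$ | $7/3$; $8/3$ [T. 1, 2, 4] |
| $q>k/2$ | line | $3$ | $1+\sqrt{3/2}$; $7/3$ [T. 5, 6] |
| $k/3<q\le k/2$ | general or line | $O(n)$ | $\Theta(n/k)$ [T. 7] |

*Table 1: Distortion for utilitarian $q$-cost. Constant lower bounds refer to the supremum over the parameters in the row. Previous upper bounds are from Caragiannis et al. [2022].*

**A Rule for $q>k/2$.** Call an agent's top $q$ choices her *shortlist*. There are two natural ways to run a veto procedure.

- If voters veto individuals, the procedure must stop with $q$ survivors. Their capacity to absorb vetoes may go unused, and the resulting bound $1+\frac{n}{n-q+1}$ is about $3$ at $q=n/2$.
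- If voters veto whole shortlists, a single survivor suffices. However, each veto costs twice as much in the analysis, and the bound is again $3$.

Our rule, DEFERRED VETO, uses both kinds. An agent provisionally accepts vetoes against her shortlist and returns them when vetoes against her personally arrive. The rule needs only the survivors to carry the expensive kind, so it loses the capacity of $(q-1)/2$ agents instead of $q-1$.

**Impossibility Results.** A star metric shows that this loss is unavoidable when $q=k$. For every fixed $k$ and $q>k/2$, the optimal distortion in general metrics tends to $2$ as $n$ grows. For $q=k$, it approaches $7/3$ when a large committee contains half of the agents.

**Large Committees and the Line.** When $q>n/2$, any two shortlists intersect. We use this in three different ways to improve the general formula: for $q=k$, for $q>4n/5$, and for the line. We also show that distortion $2$ is impossible on the line for every $q=k\ge6$ and suitable $n$.

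**The Range $k/3<q\le k/2$.** We combine the shortlists of two distant agents, each of whom appears on many shortlists. This gives constant distortion whenever the committee is a constant fraction of the population.

### 1.2 Further Related Work

**Single-Winner Peer Selection.** Peer selection is a special case of $0$-decisive voting [Anshelevich and Postl, 2017]. Gkatzelis et al. [2020] showed that its optimal deterministic distortion for $k=1$ tends to $2$. Our Theorem 1 recovers their upper bound. Hajiaghayi and Mahdavi [2026] obtained randomized distortion $7/4$ for one winner.

**Veto Rules.** Voting with veto tokens goes back to Moulin [1981]; see also Ianovski and Kondratev [2021]. Kizilkaya and Kempe [2022] introduced Plurality Veto and applied it to voters' favorite committees, obtaining distortion $3$ in polynomial time for $q>k/2$. We adopt their method of charging a voter's cost to the object she vetoes, and we use their procedure as a subroutine. Peters [2023] and Kizilkaya and Kempe [2023, 2025] develop the connection between distortion and the veto core. Aziz et al. [2026] study a multiwinner veto core. Our use of provisional assignments follows the idea of deferred acceptance [Gale and Shapley, 1962].

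## 2 Preliminaries

**Election.** The set of agents is $A=[n]$, and $1\le q\le k\le n$. Each agent $a$ reports a linear order $\succ_a$ on $A$. A *committee* is a set of $k$ agents, and a *voting rule* maps each profile to a committee. Unspecified choices in our rules are made in a fixed order.

**Metric.** As in Cembrano and Shahkarami [2025], distinct agents may share a location. A metric $d$ is *consistent* with a profile if $b\succ_a c$ implies $d(a,b)\le d(a,c)$. For nonempty $T\subseteq A$, write
$$\bar d(a,T)=\max_{t\in T}d(a,t).$$
An agent can compare sets according to $\bar d$ by comparing their lowest-ranked members. This is what we mean when she likes one set less than another.

**Social cost and distortion.** The cost $\mathrm{SC}(S,a)$ of a committee $S$ for agent $a$ is the $q$th smallest of the distances $d(a,s)$ with $s\in S$. Its social cost is $\mathrm{SC}(S)=\sum_a\mathrm{SC}(S,a)$. A rule has distortion at most $\gamma$ if its output $S$ satisfies $\mathrm{SC}(S)\le\gamma\min_{S'}\mathrm{SC}(S')$ for every profile and every consistent metric.

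**Shortlists.** The *shortlist* $B_a$ consists of the first $q$ agents in $\succ_a$. Its radius is $r_a=\bar d(a,B_a)$. Shortlists of different agents count as different objects, even if they are equal as sets.

To *complete* a set $T$ with $|T|\ge q$ means to choose a committee containing $q$ of its members. Every completion $S$ satisfies
$$\mathrm{SC}(S,a)\le\bar d(a,T)\qquad\text{for all }a\in A.\tag{1}$$

In each upper-bound proof we fix a consistent metric and an optimal committee $O$. We write $c_a=\mathrm{SC}(O,a)$ and $C=\sum_a c_a$. The following facts are standard for $q$-cost [cf. Caragiannis et al., 2022].

**Lemma 1.** *For all $a,b\in A$:*

1. *$r_a\le c_a$, $r_b\le r_a+d(a,b)$, and $c_b\le c_a+d(a,b)$. In particular, $b\in B_a$ implies $r_b\le2r_a$ and $c_b\le2c_a$.*
2. *If $q>k/2$, then $d(a,b)\le c_a+c_b$.*
3. *If $q>k/3$, then among any three agents, some two, say $x$ and $y$, satisfy $d(x,y)\le c_x+c_y$.*

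*Proof.* The radius $r_a$ is the $q$th smallest distance from $a$ to any agent, so $r_a\le c_a$. Let $O_a$ consist of the $q$ members of $O$ closest to $a$. Applying the triangle inequality to $B_a$ and to $O_a$ gives the rest of part 1. If $O_x\cap O_y\ne\emptyset$, then $d(x,y)\le c_x+c_y$. Two such sets must intersect when $2q>k$, and some two of any three must intersect when $3q>k$. ∎

## 3 General Metrics with $q>k/2$

### 3.1 A Voting Rule

We describe a procedure with positive integer parameters $v$ and $\kappa$. It also accepts a *reserve*: a set $T$ of $q$ agents with an integer capacity $\rho\ge0$. The reserve is needed only in Section 3.3 and can be ignored until then.

Each agent owns $v$ vetoes, all initially unplaced. A veto can be placed *directly* at an agent, *indirectly* at an agent, or at the reserve. An indirect veto at $b$ represents an objection to the shortlist $B_b$.

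- An agent is *open* if she holds fewer than $\kappa$ vetoes in total.
- An agent is *eliminated* if she holds $2\kappa$ direct vetoes.
- The reserve is *open* if it holds fewer than $\rho$ vetoes.

The *pool* $W$ is the union of the set of non-eliminated agents, the shortlists of all open agents, and, if the reserve is open, the set $T$. An eliminated agent can therefore remain in the pool.

**Voting Rule 1** (DEFERRED VETO). While some agent $a$ has an unplaced veto, let $s$ be her least preferred agent in the current pool. Call $s$ the *target* of the veto, and place the veto as follows.

1. If $s$ is not eliminated, place it directly at $s$. If $s$ holds any indirect vetoes, return one of them to its owner.
2. Otherwise, if $s\in B_b$ for some open agent $b$, place it indirectly at one such $b$.
3. Otherwise, place it at the reserve, which must then be open and contain $s$.

Return a completion of the pool as it stood at the start of the last iteration.

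**Lemma 2.** *Suppose that*
$$\kappa(2n-q+1)+\rho\ge nv.\tag{2}$$
*Then the procedure is well defined and ends after at most $2nv$ iterations, with all vetoes placed. Let $S$ be its output, and let $\alpha_b$ and $\beta_b$ be the final numbers of direct and indirect vetoes at $b$. Then:*

1. *$\alpha_b+2\beta_b\le2\kappa$ for every $b$, and the reserve holds at most $\rho$ vetoes.*
2. *If a veto of $a$ had target $s$ when it was last placed, then $\mathrm{SC}(S,a)\le d(a,s)$.*

*Proof.* Direct vetoes and reserve vetoes are never returned. An indirect veto is returned only when a direct veto replaces it. Thus the total number of vetoes held by an agent never decreases. It follows that eliminated agents stay eliminated, and neither an agent nor the reserve ever reopens. Hence **the pool never grows**.

Suppose that $|W|<q$ at some time. Then no agent is open, because a shortlist has $q$ members. For the same reason, the reserve is not open. Moreover, at least $n-q+1$ agents are eliminated. The number of placed vetoes is therefore at least
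$$\kappa n+\kappa(n-q+1)+\rho\ge nv.$$
So the pool has at least $q$ members whenever a veto is unplaced. This shows that every iteration and the final completion are well defined.

There are at most $nv$ direct placements. Every other placement increases the number of placed vetoes, which never decreases. Thus there are at most $2nv$ iterations.

For part 1, an agent never holds more than $2\kappa$ direct vetoes. Immediately after receiving an indirect veto, she holds at most $\kappa$ vetoes in total. A direct placement does not change this total while she holds an indirect veto. Hence either $\beta_b=0$ and $\alpha_b\le2\kappa$, or $\alpha_b+\beta_b\le\kappa$. Both cases give the claimed inequality. The reserve receives vetoes only while it is open.

For part 2, let $W^*$ be the pool that is completed. It is contained in the pool at the start of every iteration. Therefore $\bar d(a,W^*)\le d(a,s)$, and (1) applies. ∎

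We can now prove our main upper bound.

**Theorem 1.** *Let $k/2<q\le k\le n$. With $v=2n-q+1$, $\kappa=n$, and no reserve,* DEFERRED VETO *takes $O(n^2)$ iterations and has distortion at most*
$$1+\frac{2n}{2n-q+1}$$
*in every metric space. This is at most $7/3$ if $q\le n/2+1$, and at most $8/3$ if $q\le4n/5+1$.*

*Proof.* Condition (2) holds with $\rho=0$. Consider a veto of $a$ in the final placement, with target $s$. If it is placed directly at $b$, then $s=b$, and Lemmas 1 and 2 give
$$\mathrm{SC}(S,a)\le d(a,b)\le c_a+c_b.\tag{3}$$
If it is placed indirectly at $b$, then $s\in B_b$, so
$$\mathrm{SC}(S,a)\le d(a,b)+r_b\le c_a+2c_b.\tag{4}$$
Each agent owns $v$ vetoes. Summing over all of them yields
$$v\,\mathrm{SC}(S)\le vC+\sum_b(\alpha_b+2\beta_b)c_b\le(v+2n)\,C.$$
Dividing by $v$ proves the bound. The two special cases follow by rearranging. ∎

### 3.2 Impossibility Results

Our lower bound has two sides, each with a small core. The cores are too small to supply a committee that suits both sides. The rule must therefore rely on non-core agents from one side, and those agents may be widely scattered. The construction adapts the four-block profile of Cembrano and Shahkarami [2025] to a star.

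**Theorem 2.** *Let $k/2<q\le k$, $q\ge2$, and $n\ge2q$. Set $g=\lfloor(2q-k-1)/2\rfloor$. Every voting rule has distortion at least*
$$1+\frac{2\lfloor n/2\rfloor}{2\lceil n/2\rceil-g},$$
*even on tree metrics.*

*Proof.* Split the agents into sides $A_1,A_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. Split each $A_j$ into a core $G_j$ of size $g$ and a remainder $E_j$. Note that $g+1<q$.

An agent in $A_j$ ranks herself first. She ranks the other agents in the block order
$$G_j,\quad E_j,\quad G_{3-j},\quad E_{3-j}.$$

Let $S$ be the selected committee. If it had at most $k-q$ members in each of $E_1$ and $E_2$, then
$$k\le2(k-q)+2g\le k-1,$$
a contradiction. So for some $j$ we have $|S\cap E_j|>k-q$, that is, $|S\setminus E_j|<q$. Write $i=3-j$.

Take a star with unit edges. Place $G_j$ at its center, all of $A_i$ at one leaf, and each agent of $E_j$ at a separate leaf. The distances to other agents in the four blocks, in ranking order, are:

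- $0,0,1,2$ for an agent in $A_i$;
- $0,1,1,1$ for an agent in $G_j$;
- $1,2,2,2$ for an agent in $E_j$.

The metric is therefore consistent.

Every agent in $A_i$ pays $2$, because $|S\setminus E_j|<q$. Every agent in $G_j$ pays at least $1$, because $g<q$. Every agent in $E_j$ pays $2$, because only $g+1<q$ agents are at distance less than $2$ from her. Thus
$$\mathrm{SC}(S)\ge2|A_i|+2|A_j|-g.$$
A committee containing $q$ agents of $A_i$ costs at most $g+2|E_j|=2|A_j|-g$. The ratio is at least $1+2|A_i|/(2|A_j|-g)$, which proves the bound. ∎

Shared locations are not essential here. Adding $\varepsilon$ to every distance between distinct agents gives a consistent tree metric, and the ratio converges to the same bound as $\varepsilon\to0$.

**Corollary 1.** *In general metrics, the optimal distortion has the following properties.*

1. *For $q=k\ge2$ and $n\ge2k$, it is $1+\frac{2n}{2n-k+1}-O(1/n)$, uniformly in $k$. The error term is zero if $n$ is even and $k$ is odd.*
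2. *For fixed $k\ge2$ and $k/2<q\le k$, it tends to $2$ as $n\to\infty$.*
3. *Its supremum over all parameters with $k/2<q\le n/2+1$ is $7/3$.*

*Proof.* For $q=k$, the bound of Theorem 2 is at least $1+\frac{2n-2}{2n-k+4}$. For even $n$ and odd $k$, it equals the bound of Theorem 1. This gives part 1. Part 2 follows by taking limits in the two theorems. For part 3, take $q=k$ odd and $n=2k$. The optimal distortion is then $1+\frac{4k}{3k+1}$, which tends to $7/3$. ∎

### 3.3 Large Committees

The bound of Theorem 1 approaches $3$ as $q$ approaches $n$. We now improve it in this range.

When $q=k>n/2$, most agents belong to the optimal committee, and vetoes placed at them are cheaper than (3) and (4) suggest. These savings pay for a reserve.

**Voting Rule 2** (DEFERRED VETO WITH RESERVE). Let agents $1,\dots,n$ take turns, each deleting the remaining shortlist she likes least. Let $T$ be the last shortlist deleted. Run DEFERRED VETO with $v=3$, $\kappa=2$, and reserve $T$ of capacity $\rho=2k-n$.

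The first step is the Plurality Veto procedure of Kizilkaya and Kempe [2022], applied to shortlists.

**Theorem 3.** *For $q=k>n/2$, Voting Rule 2 has distortion at most $7/3$ in every metric space. Consequently, the supremum of the optimal distortion over all $n$ and $q=k$ is exactly $7/3$.*

*Proof.* Condition (2) holds because $2(2n-k+1)+(2k-n)=3n+2$. Since $q=k$, we have
$$d(a,o)\le c_a\qquad\text{for all }a\in A,\ o\in O.\tag{5}$$

We first bound the cost of the reserve. Let $B_{\pi(a)}$ be the shortlist deleted by $a$. Then $\pi$ is a permutation. Since $T$ is available at every turn, $\bar d(a,T)\le\bar d(a,B_{\pi(a)})$.

Set $Y=\min_{o\in O}\bar d(o,T)$. At least $2k-n$ agents $o\in O$ satisfy $\pi(o)\in O$. For each of them, (5) gives
$$Y\le d(o,\pi(o))+r_{\pi(o)}\le c_o+c_{\pi(o)}.$$
Summing these inequalities, we obtain
$$\rho Y\le2\sum_{o\in O}c_o.\tag{6}$$

Now consider a veto of $a$ in the final placement. Its *charge* is the following upper bound on $\mathrm{SC}(S,a)-c_a$.

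- At an agent $b\notin O$, a direct veto has charge $c_b$ and an indirect veto has charge $2c_b$, by (3) and (4). By Lemma 2, the total charge at $b$ is at most $4c_b$.
- At an agent $b\in O$, a direct veto has charge $0$ by (5). An indirect veto has charge $c_b$, because $d(a,b)+r_b\le c_a+c_b$. There are at most two indirect vetoes at $b$, so the total charge is at most $2c_b$.
- A reserve veto has charge $Y$. Indeed, if $o$ attains the minimum defining $Y$, then $d(a,s)\le d(a,o)+Y\le c_a+Y$ for every $s\in T$.

Summing over all vetoes and using (6),
$$3\bigl(\mathrm{SC}(S)-C\bigr)\le4\sum_{b\notin O}c_b+2\sum_{b\in O}c_b+\rho Y\le4C.$$
This proves the upper bound. The final assertion follows from Theorems 1 and 2. ∎

For $q<k$, inequality (5) can fail. To obtain a uniform bound below $3$, it remains to handle $q>4n/5$. Here we let each agent veto only shortlists to which she belongs.

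**Voting Rule 3** (MEMBER VETO). Let agents $1,\dots,n$ take turns. If some remaining shortlist contains the current agent, she deletes the one she likes least among those containing her. Let $T$ be any shortlist remaining at the end or, if none remains, the last one deleted. Return a completion of $T$.

**Theorem 4.** *For $q>4n/5$,* MEMBER VETO *has distortion at most $8/3$ in every metric space. Consequently, distortion $8/3$ is achievable for all $k/2<q\le k\le n$.*

*Proof.* Write $m=n-q$, so that $q>4m$, and let $\tau_a=\bar d(a,T)$. By (1) and Lemma 1, it suffices to prove $\sum_a\tau_a\le\frac83\sum_a r_a$.

The shortlist $T$ is available at every turn. Hence each $a\in T$ deletes a shortlist $B_{\pi(a)}$ containing her, and
$$\tau_a\le\bar d(a,B_{\pi(a)})\le2r_{\pi(a)}.$$
The map $\pi\colon T\to A$ is injective.

Let $P$ consist of $q-m$ members of $T$ with the largest values of $\tau$, and set $Y=\min_{a\in P}\tau_a$. We use three observations.

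- **(a)** Every $b\in A$ satisfies $\tau_b\le r_b+Y$. Indeed, $|B_b\cap T|\ge q-m$, so $B_b$ contains a member $a$ of $T$ with $\tau_a\le Y$.
- **(b)** Every $a\in T$ satisfies $\tau_a\le2Y$, because some member of $T$ is within distance $Y$ of all of $T$.
- **(c)** Every $b\in\pi(P)$ has $r_b\ge Y/2$. Since $|\pi(P)|>m$, every shortlist meets $\pi(P)$. By Lemma 1, every $b\in A$ therefore has $r_b\ge Y/4$.

Define $\sigma_b=\tau_a$ if $b=\pi(a)$, and $\sigma_b=0$ if $b\notin\pi(T)$. Then $\sigma_b\le\min\{2r_b,2Y\}$. Set
$$
w_b=\begin{cases}\frac83r_b-\sigma_b,&b\in T,\\[2pt] \frac53r_b-\sigma_b-Y,&b\notin T,\end{cases}
\qquad
h_b=\begin{cases}Y/3,&b\in\pi(P),\\ 2Y/3,&b\notin\pi(T),\\ 0,&\text{otherwise.}\end{cases}
$$
Applying (a) to the agents outside $T$ gives $\sum_a\tau_a\le\frac83\sum_b r_b-\sum_b w_b$. It remains to show that $\sum_b w_b\ge0$.

For $b\in T$, observation (c) and $\sigma_b\le2r_b$ give $w_b\ge h_b$ in each of the three cases.

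For $b\notin T$, we have $w_b\ge h_b-5Y/3$. To see this, if $b\in\pi(T)$, then $h_b\le Y/3$ and $w_b\ge-\sigma_b/6-Y\ge-4Y/3$. Otherwise, $h_b=2Y/3$ and $w_b\ge-Y$.

Exactly $m$ agents lie outside $T$, and exactly $m$ lie outside $\pi(T)$. Therefore
$$\sum_b w_b\ge\frac{(q-m)Y}{3}+\frac{2mY}{3}-\frac{5mY}{3}=\frac{(q-4m)Y}{3}\ge0.$$
Theorem 1 covers $q\le4n/5$ and gives the final assertion. ∎

## 4 The Line Metric

On the line, we obtain $7/3$ without any restriction on the size of the committee. As Cembrano and Shahkarami [2025] observe, the profile reveals the order of the agents. An agent ranked last by someone lies at an extreme position, and her ranking lists all agents in order of position. Relabel the agents accordingly, and let $\mu=\lceil n/2\rceil$.

**Theorem 5.** *On the line, completing the median's shortlist $B_\mu$ gives distortion at most $7/3$ whenever $q>n/2$. Consequently, distortion $7/3$ is achievable on the line for all $k/2<q\le k\le n$.*

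*Proof.* Choose positions $x_a$ with $x_\mu=0$. The cost for agent $a$ is at most $|x_a|+r_\mu$.

Each open half-line from $0$ contains at most $n/2<q$ agents, so no shortlist lies entirely in one of them. Thus $r_a\ge|x_a|$ for every $a$. If $r_\mu=0$, the committee is optimal. Otherwise, rescale so that $r_\mu=1$.

It suffices to show that the numbers $w_a=7r_a-3|x_a|-3$ have a nonnegative sum. Lemma 1 gives $r_a\ge1-|x_a|$, so
$$w_a\ge\max\{4|x_a|-3,\ 4-10|x_a|\}\ge-1.$$
Call $a$ *good* if $|x_a|\ge1$ or $|x_a|<1/5$. Good agents have $w_a\ge1$. Call $a$ *bad* if $w_a<0$. Bad agents satisfy $2/5<|x_a|<3/4$. We show that there are at least as many good agents as bad ones.

Define
$$L^-=\{a:x_a\le-1\},\qquad M^+=\{a:1/5\le x_a<1\},$$
and define $L^+$ and $M^-$ symmetrically. Suppose that a bad agent $a$ lies to the left of $0$. Then
$$x_a+r_a<\frac{3-4|x_a|}{7}<\frac15.$$
Her shortlist therefore lies to the left of $1/5$. Since $r_\mu=1$, fewer than $q$ agents lie in $(-1,1)$. Hence $q\le|L^-|+(q-1)-|M^+|$, which gives $|L^-|>|M^+|$. Symmetrically, a bad agent to the right of $0$ implies $|L^+|>|M^-|$.

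If both sides contain bad agents, the good agents in $L^-\cup L^+$ outnumber $M^-\cup M^+$, which contains all bad agents.

If only the left side contains bad agents, there are at most $n/2$ of them. The number of good agents is at least
$$|L^-|+|\{a:x_a\ge0\}|-|M^+|\ge n/2.$$
The case of the right side is symmetric, and the case with no bad agents is immediate. Theorem 1 covers $q\le n/2$ and gives the final assertion. ∎

The previous lower bounds on the line were at most $2$. Giving unequal sizes to the four blocks of Cembrano and Shahkarami [2025] shows that the optimal constant is larger.

**Theorem 6.** *Let $q=k\ge2$, $1\le\ell<k$, and $n=2k-1+\ell$. On the line, every voting rule has distortion at least*
$$\min\left\{\frac{3k-1+\ell}{k-1+2\ell},\ \frac{3k-2+2\ell}{k+1},\ \frac{2k-1+\ell}{k}\right\}.$$
*This exceeds $2$ for $\ell=2$ and $k\ge6$. It tends to $1+\sqrt{3/2}$ when $k\to\infty$ and $\ell/k\to\sqrt{3/2}-1$.*

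*Proof.* Take blocks $E_1,G_1,G_2,E_2$ of sizes $1,k-1,k-1,\ell$, and write $A_j=E_j\cup G_j$. An agent in $A_j$ ranks her own block first, then the other block of $A_j$, then $G_{3-j}$, and finally $E_{3-j}$. This profile is consistent with each of the block positions
$$(0,0,1,2),\qquad(0,1,2,2),\qquad(0,0,1,1).$$
Let $S$ be the selected committee.

**Case 1: $S$ meets $E_2$.** Use the first positions. Every agent in $A_1$ pays $2$. Every agent in $A_2$ pays at least $1$, since $S$ meets $E_2$ but is not contained in it. The total is at least $3k-1+\ell$, whereas the committee $A_1$ costs $k-1+2\ell$.

**Case 2: $S=A_1$.** Use the second positions. The cost of $S$ is $k+2(k-1+\ell)$, whereas a committee inside $A_2$ costs $k+1$.

**Case 3: neither case applies.** Then $S$ meets both $A_1$ and $A_2$. Under the third positions it costs $n$, whereas a committee inside $A_2$ costs $k$.

The claim for $\ell=2$ follows by substitution. If $\ell/k\to\varepsilon$, the three ratios tend to $\frac{3+\varepsilon}{1+2\varepsilon}$, $3+2\varepsilon$, and $2+\varepsilon$. The first and third are equal for $\varepsilon=\sqrt{3/2}-1$, and the second is larger. ∎

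## 5 The Range $k/3<q\le k/2$

Cembrano and Shahkarami [2025] showed that no bound independent of $n$ is possible in this range. We determine the correct growth in both $n$ and $k$.

Like Caragiannis et al. [2022], we combine the shortlists of two distant agents. In peer selection, we can ensure that both agents have small cost under the optimal committee. Call an agent *popular* if she belongs to more than $q/2$ shortlists. A popular agent exists by averaging.

**Voting Rule 4** (POPULAR PAIR). Choose a popular agent $u$, and let $u'$ be the popular agent she ranks last. Return a committee containing $B_u\cup B_{u'}$.

**Theorem 7.** *Let $k/3<q\le k/2$. In every metric space,* POPULAR PAIR *has distortion at most $1+24n/q$. If $n\ge3q$, every rule has distortion at least $\lfloor(n-q)/2\rfloor/q$, even on the line. Thus the optimal distortion is $\Theta(n/k)$.*

*Proof.* Set $\theta=2C/q$, and call $a$ *cheap* if $c_a\le\theta$. Fewer than $q/2$ agents are not cheap. Hence every popular agent $s$ belongs to the shortlist of a cheap agent, and Lemma 1 gives $c_s\le2\theta$.

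Join two cheap agents by an edge if their distance is at most $2\theta$. By Lemma 1, this graph has no independent set of size three. Its shortest paths therefore have at most three edges, so each component $\Gamma$ has diameter at most $6\theta$ in the metric.

For $a\in\Gamma$, the shortlist $B_a$ contains more than $q/2$ cheap agents. All of them are within distance $\theta$ of $a$ and hence lie in $\Gamma$. By averaging, $\Gamma$ contains a popular agent. Thus every cheap agent is within distance $6\theta$ of a popular one.

For any popular $s$, Lemma 1 shows that two of $s,u,u'$ are within distance $4\theta$. Since $d(u,s)\le d(u,u')$, it follows that $s$ is within distance $4\theta$ of $u$ or $u'$.

Every shortlist contains a cheap agent. So every agent $a$ is within distance $r_a+10\theta$ of $u$ or $u'$. Both $r_u$ and $r_{u'}$ are at most $2\theta$, so $a$ pays at most $c_a+12\theta$. Summing gives the upper bound.

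For the lower bound, we use the construction of Cembrano and Shahkarami [2025]. Place groups of sizes $\lfloor(n-q)/2\rfloor$, $\lceil(n-q)/2\rceil$, and $q$ at positions $0$, $1$, and $M$. A single profile is consistent with every $M\ge2$. Since $k<3q$, some group has fewer than $q$ selected members.

If it is the third group, the social cost is at least $q(M-1)$. Selecting $q$ agents from each of the last two groups costs at most $n$, so the ratio is unbounded as $M\to\infty$.

Otherwise, take $M=2$. The social cost is at least $\lfloor(n-q)/2\rfloor$, while selecting $q$ agents from each of the first two groups costs at most $q$.

Finally, when $n<3q$, the upper bound is a constant and $n/k=\Theta(1)$. ∎

## 6 Discussion

For every $q>k/2$, peer selection admits distortion bounded away from $3$ in every metric space. For $q=k\le n/2$, we have determined the optimal distortion up to $O(1/n)$ as a function of both parameters. It depends on the fraction of agents elected, rising from about $2$ for small committees to about $7/3$ at half of the population.

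Three gaps remain:

- For $q<k$, the lower bound depends on $2q-k$, whereas the upper bound depends on $q$. Our rules for $q>k/2$ fill the last $k-q$ seats arbitrarily, so choosing these seats with care may help.
- When $n/2+1<q<k$, our uniform guarantee in general metrics is $8/3$. We do not know whether $7/3$ is achievable there.
- On the line, the best uniform constant lies between $1+\sqrt{3/2}$ and $7/3$.

We have considered deterministic rules and truthful rankings. It would be interesting to know how much randomization helps under $q$-cost, and whether the guarantee of DEFERRED VETO can be combined with impartiality.
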